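Claude

*Autonomous unpublished manuscript*

Research article

# Exact complexity of sufficient WLCPs via symmetric eigenvalue problems

**Abstract:** A sufficient linear complementarity problem can be solved exactly by finitely many arithmetic operations. We determine what replaces this fact for the weighted problem (WLCP). Let $M$ be a sufficient matrix of order $n$ with $N$ nonzero principal minors, the empty one included. For every $\omega>0$ and every real $q$ outside finitely many explicit hyperplanes, the equations $x(Mx+q)=\omega$ have exactly $N$ complex roots. All of them are real, and they are the joint eigenvalues of explicit commuting symmetric matrices of order $N$, whatever the handicap of $M$. Reality and a weight-independent number of roots, required of both $M$ and $M^T$, characterize sufficiency. If $M$ is irreducible, then for every $\omega>0$ and almost every $q$ the Galois group of the roots is the full symmetric group. When $N\ge5$, no finite procedure using arithmetic, radicals and polynomial equations of degree below $N$ can then solve the WLCP. We find the corresponding order for every sufficient $M$ and every $\omega\ge0$. For $q$ outside the same hyperplanes, we also bound the total curvature of the weighted central path, averaged over strictly feasible sign changes, by $\pi(n-1)$. Since $N$ can be $2^n$, these results do not give a polynomial-time algorithm.

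**Keywords:** sufficient weighted linear complementarity problem; symmetric eigenvalue problem; algebraic degree; Galois group; weighted central path

**Mathematics Subject Classification:** 90C33, 90C51, 14P05, 12F10

## 1. Introduction

Potra [1] introduced the weighted linear complementarity problem (WLCP) as a framework for computing equilibria. It replaces the condition $xs=0$ of the linear complementarity problem (LCP) by $xs=\omega$. He later extended the theory to sufficient matrices [2], and Chi et al. [3] studied existence and uniqueness over Jordan algebras. Recently, Gao et al. [4] proposed a kernel-based predictor-corrector interior-point method (IPM) for the sufficient WLCP. They remark that the weight vector makes the problem harder than the LCP. This paper asks how much harder it is.

For approximate solutions, the two problems are treated by similar methods. Sufficient matrices [5] are exactly the matrices of finite handicap $\kappa$ [6], and the classical IPM bounds are linear in $\kappa$ [2, 7]. For the LCP, Ma et al. [8] reduced this dependence to a square root, while E.-Nagy and Végh [9] replaced $\kappa$ by its best value under rescaling.

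For exact solutions, the situation is different. The sufficient LCP is solved by finitely many pivots [10], or by an IPM followed by rounding [11]. No counterpart of these procedures is available for the WLCP. Already for $n=1$ a square root is needed, but this leaves open which operations suffice for a given matrix and weight vector.

The closest earlier work concerns linear programming, where the equations describe critical points of a logarithmic barrier. Varchenko [12] showed that the critical points of a weighted logarithmic potential of a real hyperplane arrangement are real, and he counted them. He also related them to orthogonal eigenvectors of commuting symmetric operators [13]. Kummer and Vinzant [14] obtained symmetric determinantal formulas for reciprocal linear spaces. Dedieu et al. [15] bounded the average curvature of the central path, and De Loera et al. [16] computed its degree. Hoşten et al. [17] treated the degree for generic quadratic programs. For symmetric positive definite $M$ and $q=0$, O'Leary [18] found one root in each orthant. For a $P$-matrix, such a count follows from Bézout's theorem and solvability in each orthant.

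A general sufficient matrix provides neither a potential function nor a root in each orthant. We show that a symmetric operator structure exists nevertheless. Let $N$ be the number of nonzero principal minors of $M$, including the empty one.

1. For $q$ outside finitely many hyperplanes and $\omega>0$, the equations have exactly $N$ roots. They are the joint eigenvalues of explicit commuting symmetric matrices (Theorem 1). This leads to a characterization of sufficient matrices (Theorem 2).
2. For the same $q$, the average total curvature of the weighted central paths has a bound independent of the handicap (Theorem 3).
3. For irreducible $M$, every $\omega>0$ and almost every $q$, the Galois group is $\mathfrak S_N$ (Theorem 4).
4. For every sufficient $M$ and every $\omega\ge0$, symmetric eigenvalue problems of an explicit order $\nu$ solve the WLCP for almost every $q$. If $\nu\geq5$, radicals and equations of lower degree do not (Theorem 5).

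The matrix $M$ is never assumed to be generic. The idea of orthogonal eigenvectors indexed by roots comes from [13], and the curvature argument follows the integral-geometric approach of [15]. Galois groups were used to rule out closed forms in optimization by Bajaj [19], and we compute ours by the monodromy method of Harris [20]. Our lower bound concerns exact solutions only. We do not improve the iteration bounds for approximate ones.

Section 2 recalls principal pivots, and Section 3 constructs the eigenvalue problem. The theorems are proved in Section 4. Section 5 contains examples, and Section 6 concludes the paper.

Products, quotients and square roots of vectors are componentwise, and $e$ is the all-ones vector. For $S\subseteq\{1,\dots,n\}$, we write $S^c$ for the complement and put $y^S=\prod_{i\in S}y_i$. The symmetric difference of sets is denoted by $\triangle$. The symmetric and alternating groups are $\mathfrak S_N$ and $\mathfrak A_N$.

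## 2. Preliminaries

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\ge0$, the WLCP is
$$
s=Mx+q,\qquad xs=\omega,\qquad x\ge0,\ s\ge0. \tag{2.1}
$$
It is *strictly feasible* if $Mx+q>0$ for some $x>0$. Dropping the sign conditions gives
$$
x(Mx+q)=\omega,\qquad x\in\mathbb C^n. \tag{2.2}
$$
We call the solutions of (2.2) *roots*, and we always put $s=Mx+q$. A root is *simple* if the Jacobian of (2.2) is nonsingular there.

The matrix $M$ is *row sufficient* if $\xi(M^T\xi)\le0$ implies $\xi(M^T\xi)=0$. It is *sufficient* if both $M$ and $M^T$ are row sufficient. Define
$$
m_S=\det M_{SS},\quad m_\emptyset=1,\qquad \mathcal B=\{S:m_S\ne0\},\qquad N=N(M)=|\mathcal B|.
$$
A $P_0$-matrix has all $m_S\geq0$, and a $P$-matrix has all $m_S>0$.

For $S\in\mathcal B$, let $(u_i,v_i)=(x_i,s_i)$ if $i\in S$, and $(u_i,v_i)=(s_i,x_i)$ otherwise. Then $s=Mx+q$ is equivalent to
$$
u=Av+b, \tag{2.3}
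$$
where $A=M^S$ is the principal pivot transform and $b=q^S$ is an invertible linear function of $q$.

We use three classical facts [21, Sections 3.5 and 4.1]. Row sufficient matrices are $P_0$-matrices. Row sufficiency and sufficiency pass to principal submatrices and principal pivot transforms. Finally, Tucker's formula holds:
$$
\det A_{TT}=m_{S\triangle T}/m_S. \tag{2.4}
$$

A vector $q\in\mathbb C^n$ is *regular* if $b_j\neq0$ for all pairs $(S,j)$ with $S\in\mathcal B$ and $A_{jj}=0$. This excludes finitely many hyperplanes. For a $P$-matrix, every $q$ is regular.

The matrix $M$ is *irreducible* if $M_{I,I^c}\ne0$ for every nonempty proper index set $I$. Every square matrix can be permuted to block lower triangular form with irreducible diagonal blocks, which we call its *irreducible blocks*.

**Lemma 1.** *Let $M$ be row sufficient.*

*(a) If $A=M^S$, $A_{jj}=0$ and $A_{jk}\ne0$, then $A_{jk}A_{kj}<0$ and $S\triangle\{j,k\}\in\mathcal B$.*

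*(b) If $M$ is irreducible, then $N\ge n$.*

*Proof.* (a) Suppose that $A_{kj}=0$. Let $\xi_j=1$ and $\xi_k=\epsilon$, with all other entries zero. The only possibly nonzero entry of $\xi(A^T\xi)$ is $\epsilon(A_{jk}+\epsilon A_{kk})$. It is negative for a suitable small $\epsilon$, contradicting row sufficiency. Hence $A_{kj}\neq0$. By (2.4), the nonzero number $-A_{jk}A_{kj}$ equals $m_{S\triangle\{j,k\}}/m_S\ge0$.

(b) Draw an arc $j\to k$ when $M_{jk}\ne0$. Let $R=\{i:M_{ii}>0\}$, or let $R=\{1\}$ if that set is empty. For each $j\notin R$, take the first arc $j\to k$ of a shortest path to $R$. The pairs $\{j,k\}$ are distinct and belong to $\mathcal B$ by (a). Together with $\emptyset$ and the singletons in $\mathcal B$, they give at least $n$ sets. □

## 3. The eigenvalue problem

Put $\tau=\sqrt\omega$. When $\omega>0$, a root $x$ determines $y=x/\tau$, and then $s=\tau/y$. For a solution of (2.1), $y=\sqrt{x/s}$ is the scaling vector used in [4]. For a $P_0$-matrix $M$, we lift $y$ to
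$$
\phi(y)=\big(\sqrt{m_S}\;y^S\big)_{S\in\mathcal B}\in\mathbb C^N. \tag{3.1}
$$
This vector is nonzero because $\phi_\emptyset=1$.

Now let $M$ be row sufficient, $q$ regular and $\omega\geq0$. Denote by $e_S$ the unit row vectors indexed by $\mathcal B$. For $S\in\mathcal B$, with $A$ and $b$ as in (2.3), define
$$
r_{S,j}=
\begin{cases}
\dfrac{\tau_j}{\sqrt{A_{jj}}}\,e_{S\triangle\{j\}}, & A_{jj}>0,\\[3mm]
\dfrac1{b_j}\Big(\omega_je_S-\displaystyle\sum_{k:\,A_{jk}\ne0}\frac{A_{jk}\tau_j\tau_k}{\sqrt{-A_{jk}A_{kj}}}\,e_{S\triangle\{j,k\}}\Big), & A_{jj}=0.
\end{cases} \tag{3.2}
$$
These vectors are well defined by (2.4) and Lemma 1. Let $X_i$ be the $N\times N$ matrix whose row $S$ is
$$
r_{S,i}\quad\text{if } i\notin S,\qquad\qquad b_ie_S+\sum_jA_{ij}r_{S,j}\quad\text{if } i\in S. \tag{3.3}
$$

The entries of $X_i$ have degree at most two in $\tau$. For a $P$-matrix, they are linear in $(q,\tau)$. For $\omega>0$, let $\Lambda=\operatorname{diag}(\sqrt{m_S}/\tau^S)$. By (2.4), all square roots cancel in $\Lambda^{-1}X_i\Lambda$, so
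$$
\Lambda^{-1}X_i\Lambda\ \text{ has entries rational in }(M,q)\text{ and polynomial in }\omega. \tag{3.4}
$$

Theorem 1 will show that the $X_i$ are symmetric and commute. This justifies the following procedure.

**Algorithm 1. Exact solution of the sufficient WLCP**

> **Input:** a row sufficient $M$, a real regular $q$, and $\omega\ge0$.
>
> 1. Form $X_1,\dots,X_n$ by (3.2) and (3.3).
> 2. Diagonalize $X_1$, then $X_2$ on each eigenspace of $X_1$, and so on, to obtain a common orthonormal eigenbasis.
> 3. For each basis vector $p$, put $x_i=p^TX_ip$ and $s=Mx+q$.
> 4. Return a pair with $x\ge0$ and $s\ge0$, if there is one.

The vectors $x$ in Step 3 are the *joint eigenvalues* of $X_1,\dots,X_n$.

## 4. Analysis of the eigenvalue problem

### 4.1. Reality and number of the roots

**Lemma 2.** *Let $M$ be row sufficient, $\omega>0$, and let $q\in\mathbb C^n$ be regular. Every root satisfies $X_i\phi(y)=x_i\phi(y)$ for all $i$. In particular, $|x_i|\le\|X_i\|$.*

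*Proof.* Fix $S\in\mathcal B$. Since $x_j=\tau_jy_j$ and $s_j=\tau_j/y_j$, we have
$$
v_jy^S=\tau_jy^{S\triangle\{j\}},\qquad v_jv_ky^S=\tau_j\tau_ky^{S\triangle\{j,k\}}\quad(k\ne j).
$$
We claim that $v_j\phi_S=r_{S,j}\phi$. If $A_{jj}>0$, this follows from the first identity and (2.4). If $A_{jj}=0$, the equation $u_jv_j=\omega_j$ reads
$$
b_jv_j=\omega_j-\sum_{k\ne j}A_{jk}v_jv_k.
$$
Multiplying by $\phi_S$ and using the second identity and (2.4) proves the claim.

Finally, $x_i=v_i$ for $i\notin S$, and $x_i=b_i+\sum_jA_{ij}v_j$ for $i\in S$. These are the two cases of (3.3). □

**Lemma 3.** *Let $M$ be a $P_0$-matrix, $q\in\mathbb R^n$ and $\omega>0$. Distinct roots $x,x'$ satisfy $\phi(y)^T\phi(y')=0$. All roots are real and simple, there are at most $N$ of them, and no two have the same sign pattern.*

*Proof.* Subtracting the two linear equations gives
$$
M(x-x')=\frac{\omega}{x}-\frac{\omega}{x'}=-\frac{x-x'}{yy'}.
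$$
Thus $I+\operatorname{diag}(yy')M$ is singular. Expansion in principal minors yields
$$
0=\det\big(I+\operatorname{diag}(yy')M\big)=\sum_Sm_S\,y^S(y')^S=\phi(y)^T\phi(y'). \tag{4.1}
$$

The conjugate $\bar x$ is also a root, and $\phi(y)^T\phi(\bar y)\ge1$. Hence $\bar x=x$. Likewise, two roots with the same signs would make the sum in (4.1) at least $1$.

The vectors $\phi(y)$ are real, nonzero and orthogonal, so there are at most $N$ roots. The Jacobian is
$$
J(x)=\operatorname{diag}(s)+\operatorname{diag}(x)M=\operatorname{diag}(s)\big(I+\operatorname{diag}(y^2)M\big).
$$
Its determinant is $\|\phi(y)\|^2\prod_is_i\ne0$. □

**Theorem 1.** *Let $M$ be row sufficient, let $q\in\mathbb R^n$ be regular, and let $\omega\ge0$. Then $X_1,\dots,X_n$ are symmetric and commute. Moreover:*

*(a) If $\omega>0$, then (2.2) has exactly $N$ roots. They are real and simple, and they are the joint eigenvalues. Their sign patterns are distinct, and are exactly those $\sigma\in\{\pm1\}^n$ for which $\sigma x>0$ and $\sigma(Mx+q)>0$ have a common solution.*

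*(b) If (2.1) is strictly feasible, Algorithm 1 returns a solution for every $\omega\ge0$.*

*Proof.* Let $\omega>0$. By Lemma 3 and the implicit function theorem, each root continues uniquely to nearby data. By Lemma 2, the roots are locally bounded, so no other roots appear. The number of roots is therefore locally constant in $(q,\omega)$. It does not depend on $\omega>0$, and a small perturbation of $q$ does not change it.

To count the roots, we may thus assume that $q^S$ has no zero entry for any $S\in\mathcal B$. The map $v\mapsto v(Av+b)$ has the nonsingular Jacobian $\operatorname{diag}(b)$ at $v=0$. For small $\omega$, there is consequently a root close to the point $(u,v)=(b,0)$. The $x$-part of this point has support $S$, so different sets $S$ give different roots. Together with Lemma 3, this shows that there are exactly $N$ roots.

Return to the given $q$ and $\omega$. By Lemmas 2 and 3, the $N$ vectors $\phi(y)$ form an orthogonal basis of common eigenvectors. Hence
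$$
X_i=\sum_{\text{roots }x}x_i\,\frac{\phi(y)\phi(y)^T}{\|\phi(y)\|^2}. \tag{4.2}
$$
So the matrices are symmetric and commute.

The roots vary continuously with $\omega>0$ and have no zero entry. Their sign patterns are therefore independent of $\omega$. Any $x$ with $\sigma x>0$ and $\sigma(Mx+q)>0$ is a root for the positive weight $x(Mx+q)$, and every root with pattern $\sigma$ satisfies these inequalities. This proves (a).

Symmetry, commutativity and the identities
$$
X_i\Big(\sum_jM_{ij}X_j+q_iI\Big)=\omega_iI
$$
extend by continuity to $\omega\ge0$. Thus every joint eigenvalue is a root. Under strict feasibility, (a) gives a positive root for the weight $\omega+\mu e$, for every $\mu>0$. Let $\mu\to0$ along a sequence for which the corresponding unit eigenvectors converge. The limit is a common eigenvector with $x\ge0$ and $s\ge0$, which proves (b). □

The next theorem shows that the assumptions on $M$ cannot be weakened.

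**Theorem 2.** *Let $M\in\mathbb R^{n\times n}$.*

*(a) $M$ is a $P_0$-matrix if and only if all roots are real for every $q\in\mathbb R^n$ and every $\omega>0$.*

*(b) A $P_0$-matrix is row sufficient if and only if, for almost every $q\in\mathbb R^n$, the number of roots is the same for all $\omega>0$.*

*Hence $M$ is sufficient if and only if both $M$ and $M^T$ have these two properties.*

*Proof.* The "only if" parts follow from Lemma 3 and Theorem 1.

(a) Suppose that $m_S<0$, and let $D$ range over the positive diagonal matrices. Then $\det(M+D)$ is positive when $D$ is large. It is negative when $D$ is small on $S$ and very large on $S^c$. Hence $(M+D)\xi=0$ for some $D$ and some real $\xi\ne0$. Put $x=e+\sqrt{-1}\,\xi$ and $s=D\bar x$. Then $xs>0$, and $s-Mx=(D-M)e$ is real. So $x$ is a nonreal root for admissible data.

(b) Suppose that $M$ is not row sufficient. Then there is $\xi$ such that $\zeta=-M^T\xi$ satisfies $\xi\zeta\ge0$ and $\xi_j\zeta_j>0$ for some $j$. Choose $\sigma\in\{\pm1\}^n$ with $\sigma\xi\ge0$ and $\sigma\zeta\ge0$. Every root with sign pattern $\sigma$ satisfies
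$$
\xi^Tq=\xi^Ts+\zeta^Tx\ge2\sqrt{\xi_j\zeta_j\omega_j}.
$$
The vectors $q=s-Mx$ with $\sigma x>0$ and $\sigma s>0$ form a nonempty open set. For each such $q$, the pattern $\sigma$ occurs for some $\omega>0$, but not when $\omega_j$ is large.

If the number of roots were constant in $\omega$, the local continuations of the simple roots would account for all roots. The set of sign patterns would then be locally constant, hence constant. This is a contradiction. □

### 4.2. Curvature of the weighted central path

As in [1, 4], consider the weights $\omega(t)=tw+(1-t)\omega$ for $0<t\le1$, where $w>0$, $\omega\ge0$ and $w\ne\omega$. The corresponding solutions $(x(t),s(t))$ form the weighted central path. Its *total curvature* is the length of the curve traced by its unit tangent.

For $\Sigma=\operatorname{diag}(\sigma)$, the *sign change* $(\Sigma M\Sigma,\Sigma q)$ has the same handicap as $(M,q)$. Its weighted central path is a reflection of the branch of roots with pattern $\sigma$.

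**Theorem 3.** *Let $M$ be row sufficient and let $q\in\mathbb R^n$ be regular. Exactly $N$ sign changes are strictly feasible, and the average total curvature of their weighted central paths is at most $\pi(n-1)$.*

*Proof.* The count is part of Theorem 1. Let $z^k(t)=(x^k(t),s^k(t))$, $k=1,\dots,N$, be the branches. They are analytic, and
$$
J(x^k)\dot x^k=w-\omega\ne0.
$$
By Crofton's formula on the sphere, the total curvature of $z^k$ is $\pi$ times the expected number of zeros of $c^T\dot z^k(t)$. Here $c=(c_1,c_2)$ is a uniformly random unit vector in $\mathbb R^{2n}$. These zeros are the zeros of $g(x^k(t))$, where
$$
g(x)=(c_1+M^Tc_2)^T\operatorname{adj}\big(J(x)\big)(w-\omega)
$$
is a polynomial of degree at most $n-1$.

By (4.2),
$$
\prod_{k=1}^Ng(x^k)=\det g(X_1,\dots,X_n).
$$
The right-hand side has degree at most $2(n-1)N$ in the square roots of the weights. By (3.4), it is a polynomial in the weights. It is therefore a polynomial in $t$ of degree at most $(n-1)N$. For almost every $c$, it is nonzero at $t=1$. Its $N$ analytic factors then have at most $(n-1)N$ zeros in total. □

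### 4.3. Complexity bound

We now show that the order $N$ is optimal for irreducible matrices. In Lemmas 4 and 5, the matrix $M$ is irreducible and row sufficient, $n\ge2$, and $\omega>0$ is fixed.

Let $\mathbb T=(\mathbb C\setminus\{0\})^n$, and define
$$
f:\mathbb T\to\mathbb C^n,\qquad f(x)=\omega/x-Mx.
$$
The fiber $f^{-1}(q)$ is the set of roots. Let $\mathcal R$ be the set of regular $q\in\mathbb C^n$. Over a compact subset of $\mathcal R$, Lemma 2 bounds $x$, hence also $s=\omega/x$. Thus $f$ is proper, and therefore finite, over $\mathcal R$. Its degree is $N$ by Theorem 1.

Let $G\subseteq\mathfrak S_N$ be its monodromy group. We use two standard facts [20]. The group $G$ is the Galois group of the roots over $\mathbb C(q)$. It is 2-transitive if the variety of ordered pairs of distinct roots, taken over a dense Zariski-open set of $q$, is irreducible.

**Lemma 4.** *The group $G$ is 2-transitive. For $q$ in a dense Zariski-open set, distinct roots differ in every coordinate.*

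*Proof.* Let $x\ne x'$, and put $\xi=x-x'$ and $\ell=M\xi$. The condition $f(x)=f(x')$ is
$$
\ell_i\,x_ix_i'=-\omega_i\xi_i,\qquad i=1,\dots,n.
$$
Hence $\xi_i=0$ if and only if $\ell_i=0$. When $\xi_i\ne0$, the condition becomes
$$
(2x_i-\xi_i)^2=\frac{\xi_i\,h_i}{\ell_i},\qquad h_i=\xi_i\ell_i-4\omega_i. \tag{4.3}
$$

Suppose that $I=\{i:\xi_i=0\}$ is nonempty. Then $M_{I,I^c}\xi_{I^c}=0$ is a nontrivial linear condition. The entries $x_I$ are free, while $\xi$ leaves finitely many choices for $x_{I^c}$. Such pairs form a set of dimension at most $|I|+|I^c|-1=n-1$. They therefore do not occur over generic $q$.

The remaining pairs form the variety defined by (4.3) over the set where all $\xi_i\ell_i\neq0$. Its coordinate ring is free of rank $2^n$ over that of the base. By Kummer theory, the variety is irreducible if no nonempty product of the right-hand sides of (4.3) is a square in $\mathbb C(\xi)$.

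Row $i$ of $M$ has a nonzero off-diagonal entry. So the linear forms $\xi_i$ and $\ell_i$ are independent, and $h_i$ is an irreducible quadratic. It remains to show that $h_i$ and $h_j$ are not proportional when $i\ne j$.

If they were, then $\omega_j\xi_i\ell_i=\omega_i\xi_j\ell_j$ identically. This forces $\ell_i=\alpha\xi_j$ and $\ell_j=\beta\xi_i$ with $\omega_j\alpha=\omega_i\beta\neq0$. Then $m_{\{i,j\}}=-\alpha\beta<0$, which is impossible. Thus each $h_i$ occurs exactly once in any product that contains the $i$th right-hand side, and no such product is a square. □

**Lemma 5.** *The group $G$ contains a transposition.*

*Proof.* Let $\Delta(d)=\det(M+\operatorname{diag}(d))$. The critical set of $f$ is
$$
C=\{x\in\mathbb T:\Delta(\omega/x^2)=0\}.
$$
The polynomial $\Delta$ has $N\ge2$ monomials, so $C$ is a nonempty hypersurface. Since $\Delta$ has degree at most one in each variable, it is squarefree. The map $x\mapsto\omega/x^2$ is locally invertible, so the Jacobian of $f$ vanishes to first order along $C$. The set $C$ has no real point, because $\Delta(d)>0$ for $d>0$.

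*No component of $C$ is mapped into the complement of $\mathcal R$.* Consider an excluded hyperplane $b_j=0$, where $A_{jj}=0$. Its preimage is given by
$$
u_j=\sum_{k\ne j}A_{jk}v_k.
$$
The functions $u_j$ and $v_k$ $(k\ne j)$ are coordinates on $\mathbb T$ that preserve real points. The preimage is therefore either empty or an irreducible hypersurface with real points. It cannot contain a component of $C$.

It follows that $B=f(C)\cap\mathcal R$ is a nonempty hypersurface. Choose a generic point $q$ of a component of $B$. At each critical point over $q$, the map $f$ has the local form $(t_1^2,t_2,\dots,t_n)$, because its Jacobian vanishes to first order. The image of the derivative is the tangent space of $B$ at $q$. If $\eta\ne0$ is normal to this space, every critical point over $q$ satisfies
$$
\eta^T\big(M+\operatorname{diag}(\omega/x^2)\big)=0. \tag{4.4}
$$

*The vector $\eta$ has no zero entry.* Suppose that its zero set $I$ is nonempty. Then $\eta_{I^c}^TM_{I^c,I}=0$. By irreducibility, this confines $\eta$, up to scaling, to a set of dimension at most $|I^c|-2$. Equation (4.4) determines $x_{I^c}^2$ from $\eta$. Such points $x$ thus form a set of dimension at most $n-2$, whose image misses the generic point $q$.

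*There is only one critical point over $q$.* By (4.4), two distinct ones would differ by a change of sign on a nonempty set $K$. Equality of their images gives
$$
x_K(M_{KK}x_K)=\omega_K,\qquad M_{K^c,K}x_K=0.
$$
If $|K|=1$, the second equation contradicts irreducibility. If $|K|\ge2$, Lemma 3 applied to $M_{KK}$ leaves finitely many choices for $x_K$. These points again form a set of dimension at most $n-2$, whose image misses $q$.

Since $f$ is proper over $\mathcal R$, a small loop around $B$ at $q$ exchanges two roots and fixes all the others. □

Let $F\subset\mathbb R$ be any countable field containing the entries of $M$ and $\omega$. We call $q\in\mathbb R^n$ *$F$-generic* if its entries are algebraically independent over $F$. Almost every $q$ is $F$-generic, and every $F$-generic $q$ is regular.

**Theorem 4.** *Let $M$ be irreducible and row sufficient, let $\omega>0$, and let $q$ be $F$-generic. For every $i$, the polynomial $\det(\lambda I-X_i)$ has coefficients in $F(q)$ and Galois group $\mathfrak S_N$ over that field. In particular, it is the minimal polynomial of the $i$th coordinate of every root.*

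*Proof.* The coefficients lie in $F(q)$ by (3.4). If $n=1$, the equation is $M\lambda^2+q\lambda-\omega=0$ and the claim is immediate.

If $n\ge2$, Lemmas 4 and 5 give $G=\mathfrak S_N$, since a 2-transitive group with a transposition contains all transpositions. The $i$th coordinates of the generic roots are distinct by Lemma 4. Hence the polynomial has group $\mathfrak S_N$ over $\mathbb C(q)$, with $q$ regarded as indeterminates. Passing to the subfield $F(q)$ cannot make the group smaller. □

For rational $M$ and $\omega$, Hilbert's irreducibility theorem [22, Chapter 3] gives the same conclusion over $\mathbb Q$ for all $q\in\mathbb Z^n$ outside a set of density zero.

Call a number *$d$-constructible* over a field if it can be reached by finitely many extensions, each adjoining a radical or a root of a polynomial of degree at most $d$. This covers the output of any terminating procedure that uses arithmetic, comparisons, radicals and eigenvalue problems of order at most $d$. The number of steps is unrestricted, and the constants of the procedure can be placed in $F$.

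**Lemma 6.** *If a polynomial of degree $\nu\ge5$ has Galois group $\mathfrak S_\nu$ over a field of characteristic zero, none of its roots is $(\nu-1)$-constructible over that field.*

*Proof.* Enlarge each step to the splitting field of the polynomial used in that step. The group of such a step is solvable or embeds in $\mathfrak S_{\nu-1}$. The step replaces the Galois group of the given polynomial by a normal subgroup, and the quotient is a quotient of the group of the step.

A nontrivial normal subgroup of $\mathfrak A_\nu$ or $\mathfrak S_\nu$ contains $\mathfrak A_\nu$. The subgroup cannot be trivial, because $\mathfrak A_\nu$ is not solvable and $\nu!/2>(\nu-1)!$. By induction, the group always contains $\mathfrak A_\nu$, so the polynomial remains irreducible. □

We finally allow reducible matrices and zero weights. Let $P=\{i:\omega_i>0\}$, and define
$$
\nu(M,\omega)=\max\big\{N(H):\ S\in\mathcal B,\ H\text{ an irreducible block of }(M^S)_{PP}\big\}, \tag{4.5}
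$$
with $\nu(M,0)=1$. Principal pivots preserve block triangular structure and, by (2.4), the number $N$ of each block. So for $\omega>0$, it suffices to take $S=\emptyset$ in (4.5).

**Theorem 5.** *Let $M$ be sufficient, $\omega\ge0$ and $\nu=\nu(M,\omega)$.*

*(a) For every $F$-generic $q$, the WLCP can be solved, or shown to be unsolvable, by finitely many arithmetic operations, comparisons, square roots and symmetric eigenvalue problems of order at most $\nu$.*

*(b) Let $\nu\ge5$. There is a nonempty open set of strictly feasible $q$ such that, for every $F$-generic $q$ in it, no solution has all its coordinates $(\nu-1)$-constructible over $F(q)$. If $\omega>0$, this set can be taken to consist of all strictly feasible $q$.*

*Consequently, the WLCP has a solution expressible by radicals for almost every strictly feasible $q$ if and only if $\nu\le4$.*

*Proof.* (a) Let $(x,s)$ be a solution, and put $T=\{i\notin P:x_i>0\}$. Then $q=s-Mx$ is a rational function over $F$ of the $n$ variables $x_P$, $x_T$ and $s_{P^c\setminus T}$. Since $q$ is $F$-generic, the Jacobian determinant of this function is not identically zero. Up to sign, this determinant is
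$$
\sum_{T\subseteq S\subseteq T\cup P}m_S\prod_{i\in P\setminus S}\frac{\omega_i}{x_i^2}.
$$
Hence some $S\in\mathcal B$ satisfies $S\setminus P=T$. In the variables (2.3) for this $S$, we have $v_{P^c}=0$ and
$$
v_P(A_{PP}v_P+b_P)=\omega_P,\qquad v_P>0. \tag{4.6}
$$

For any $S\in\mathcal B$, system (4.6) can be solved block by block in triangular order. The block with index set $K$ has the row sufficient matrix $A_{KK}$ and the constant term
$$
\tilde q=b_K+A_{K,L}v_L,
$$
where $L$ collects the earlier blocks. By induction, $v_L$ is algebraic over $F(b_L)$. Let $F'$ be the field of real numbers algebraic over $F(b_i:i\notin K)$. Then $\tilde q$ is $F'$-generic, hence regular. By Theorem 1(a), Algorithm 1 finds the unique positive root of the block, or shows that there is none. Trying each $S\in\mathcal B$ and testing $u\ge0$ proves (a).

(b) Choose $S$ and a block $K$ attaining (4.5). Take $b_P$ in a small ball of positive vectors that are regular for $A_{PP}$. Then (4.6) is strictly feasible, and by Theorem 1 it has a solution that stays bounded on the ball. Take $b_{P^c}$ large and positive. Setting $v_{P^c}=0$ now gives a solution of (2.1). These choices describe an open set of $q$, and $b>0$ implies strict feasibility. If $\omega>0$, we instead take $S=\emptyset$ and any strictly feasible $F$-generic $q$.

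Any two solutions of (2.1) satisfy $(x-x')(s-s')\le0$, with strict inequality at each $i\in P$ where $x_i\ne x_i'$. Since $M^T$ is row sufficient, all solutions have the same $x_P$, and hence the same $v_P$.

Let $q$ be $F$-generic and $i\in K$. By Theorem 4, the minimal polynomial of $v_i$ over $F'(\tilde q)$ has group $\mathfrak S_\nu$. This field contains $F(q)$. By Lemma 6, $v_i$ is not $(\nu-1)$-constructible over $F(q)$. Since $v_i$ is $x_i$ or $s_i$, part (b) follows.

For the last assertion, a strictly feasible problem with regular $q$ is solvable by Theorem 1(b). Equations of degree at most four are solvable by radicals, so (a) and (b) give the claim. □

In particular, let $M$ be any irreducible sufficient matrix of order $n\ge5$, and let $\omega>0$. Then $\nu=N\ge5$ by Lemma 1. For almost every strictly feasible $q$, no combination of pivots, Newton steps with the kernel function of [4], and rounding by linear algebra reaches the solution in finitely many steps.

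## 5. Examples

The following computations are exact and can be checked by hand.

**Problem 1.** Let $M=\begin{pmatrix}1&1\\-1&0\end{pmatrix}$. Here $\mathcal B=\{\emptyset,\{1\},\{1,2\}\}$, and $q$ is regular if and only if $q_2\neq0$. Formulas (3.2) and (3.3) give
$$
X_1=\begin{pmatrix}0&\tau_1&0\\ \tau_1&-q_1&-\tau_2\\0&-\tau_2&q_2\end{pmatrix},\qquad
X_2=\begin{pmatrix}\omega_2/q_2&0&\tau_1\tau_2/q_2\\0&0&\tau_2\\ \tau_1\tau_2/q_2&\tau_2&\omega_1/q_2-q_1-q_2\end{pmatrix}.
$$
For $q=(-1,2)^T$ and $\omega=e$, the eigenvalues of $X_1$ are $1$ and $1\pm\sqrt3$. The common eigenvector $(1,1,1)^T$ gives the solution $x=s=e$.

**Problem 2.** The first test problem of [4] has
$$
M=\begin{pmatrix}2&1&1&1\\1&2&0&1\\1&0&1&2\\-1&-1&-2&0\end{pmatrix},\qquad q=\begin{pmatrix}-4\\-3\\-3\\5\end{pmatrix}.
$$
This matrix is positive semidefinite and irreducible. Its principal minors, ordered by size and then lexicographically, are
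$$
1;\qquad 2,2,1,0;\qquad 3,1,1,2,1,4;\qquad 1,2,5,9;\qquad 9.
$$
Thus $N=15$, and regularity means $q_4\ne0$. For every $\omega>0$, this instance has 15 real roots, one in each orthant except the negative one. For almost every other choice of $q$, the Galois group is $\mathfrak S_{15}$.

**Problem 3.** Let $\omega>0$. The lower triangular matrix with $1$ on the diagonal and $-1$ below it has exponentially large handicap [9], but $\nu=2$. The tridiagonal matrix with diagonal entries $2$ and neighboring entries $-1$ has handicap zero, but $\nu=2^n$. The handicap therefore does not govern the difficulty of exact solution.

## 6. Conclusions

For regular $q$, the equations of a sufficient WLCP form a symmetric eigenvalue problem, although $M$ need be neither symmetric nor monotone. For almost every $q$, eigenvalue problems of order $\nu(M,\omega)$ solve the WLCP. Once this order is at least five, it cannot be lowered, even with the help of radicals. It equals $1$ for the LCP and $2^n$ for an irreducible $P$-matrix with positive weights, which measures the additional difficulty caused by the weight vector. Whether this structure can give an efficient approximation method independent of the handicap remains open.
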